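# Space bounds for uniform null vectors and discrepancy in the streaming model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dagan, Kur and Shamir proved that quadratic memory is needed to find a unit vector that is nearly orthogonal, *on average*, to a stream of $d-1$ unit vectors in $\mathbb R^d$. We ask how nearly orthogonal it can be to *each* of them. With $s\le d^2/\log^2 d$ bits and any constant number of passes, the optimal bound on the inner products is $\Theta(\sqrt{\log(d^2/s)/d})$. The same law governs Spencer's theorem: for $d$ sets on $d$ points, the optimal one-pass discrepancy is $\Theta(\sqrt{d\log(2+d^2/s)})$. Thus $d^{1.99}$ bits improve on a random guess by only a constant factor. In contrast, polylogarithmically many passes remove the logarithm in both problems, using $O(d\log d)$ bits.

## 1 Introduction

Any $d-1$ unit vectors $\theta_1,\dots,\theta_{d-1}\in\mathbb R^d$ have a common null vector. Dagan, Kur and Shamir [2019] showed that a one-pass algorithm needs $\Omega(d^2)$ bits to find a unit vector $w$ for which $\sum_i\langle\theta_i,w\rangle^2$ is below a small constant. A random $w$ makes this sum about $1$.

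Their theorem leaves a gap when every constraint matters. It bounds $\max_i|\langle\theta_i,w\rangle|$ from below by $c/\sqrt d$, whereas a random vector guarantees only $O(\sqrt{\log d/d})$. The extra factor comes from a small fraction of outlying constraints, so one might expect to remove it with little memory. The same factor separates a random coloring from Spencer's theorem. We determine the memory needed to remove it in both settings.

- **Uniform null vectors:** Given a stream of $d-1$ unit vectors, output a unit vector $w$ with small *error* $\max_i|\langle\theta_i,w\rangle|$. With $s\le d^2/\log^2d$ bits and a constant number of passes, the optimal error is $\Theta(\sqrt{\log(d^2/s)/d})$.
- **Discrepancy:** Given a stream of sets $S_1,\dots,S_d\subseteq[d]$, output $x\in\{\pm1\}^d$ with small *discrepancy* $\max_i|\sum_{j\in S_i}x_j|$. For every $s$, the optimal one-pass discrepancy is $\Theta(\sqrt{d\log(2+d^2/s)})$.

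More passes change the picture. With $O(d\log d)$ bits and $O(\log^{15}d)$ passes, we obtain error $O(1/\sqrt d)$ and discrepancy $O(\sqrt d)$, for any order of the stream. For null vectors, this error requires $\Omega(\log^{1/3}d)$ passes even with $d^{1.99}$ bits.

The exponents $1/3$ and $15$ do not match, and our lower bound for set systems covers one pass only. We leave both gaps open.

### Prior Work

The closest work is Dagan, Kur and Shamir [2019]. We use their game with two random subspaces, and their idea of paying for a guessed direction with an exponentially small success probability. Other memory lower bounds concern learning [Raz, 2016; Sharan et al., 2019], hidden directions [Pensia et al., 2027], and convex optimization [Marsden et al., 2022; Menart et al., 2026]. We know of no earlier lower bound for the null vector problem at error $\omega(1/\sqrt d)$.

Spencer [1985] proved that discrepancy $O(\sqrt d)$ is always achievable and is optimal in the worst case. Efficient algorithms include Bansal [2010], Lovett and Meka [2015], Levy et al. [2017] and Jain et al. [2023], all with random access to the input. Online discrepancy [e.g., Alweiss et al., 2021] is a different model, in which points arrive, colors are irrevocable, and memory is free. Streams of sets have been studied for proper hypergraph coloring [Radhakrishnan et al., 2015; Czumaj et al., 2026]. We know of no earlier memory tradeoff for Spencer's theorem.

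Our multi-pass algorithm is built from cyclic Kaczmarz sweeps, which on their own can converge very slowly [Sun and Ye, 2016; Yu and Diakonikolas, 2026]. Other borrowed techniques are credited in Section 4.

**Paper organization.** We fix the model in Section 2, state the results in Section 3, and explain the ideas in Section 4. Appendix A collects tools, and Appendix B completes the proofs.

## 2 Preliminaries

**Notations.** The letters $c,C,C_1,\dots$ denote positive absolute constants, and unnumbered ones may change between occurrences. Logarithms are natural, $d$ is sufficiently large, and $s\ge1$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $P_V$ for the orthogonal projection onto $V$. A *coloring* is an element of $\{\pm1\}^d$.

**Low memory algorithms.** A $p$-pass algorithm with memory $s$ reads the stream $p$ times in the same order and keeps a state in $\{0,1\}^s$. Each update is a measurable function of the state, the current item, the time, and a random seed that is not charged to memory. The output is a function of the final state and the seed. An algorithm *achieves* a bound if it meets it with probability at least $2/3$ on every fixed input.

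**Communication protocols.** If two parties hold a prefix and a suffix of the stream, they can simulate $p$ passes using $2p$ alternating messages of $s$ bits. The messages and the seed determine the output.

## 3 Main Results

### 3.1 Uniform null vectors (UNV)

**Theorem 1.**

(a) *If $s\le d^2/(Cp)^C$, no $p$-pass algorithm with memory $s$ achieves error below*
$$c\,p^{-3/2}\sqrt{\log(d^2/s)/d}.$$

(b) *If $s\le d^2/\log^2d$, a one-pass algorithm with memory $s$ achieves error $C\sqrt{\log(d^2/s)/d}$.*

Part (a) uses an interactive version of the subspace game, proved in Appendix B.1.

**Lemma 1.** *Let $N=2r+h$, where $0\le h\le N/(100T)$ and $N\ge CT^3$. Two parties receive independent uniform $r$-dimensional subspaces $V,U\subseteq\mathbb R^N$. They exchange $T$ alternating messages of total length $\sigma\le cN^2/T^4$. These messages and the shared randomness determine a unit vector $x$. Then, with probability at least $0.9$,*
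$$\|P_Vx\|^2+\|P_Ux\|^2\ge\frac1{16T^2}.$$

*Proof of Theorem 1(a).* Suppose that an algorithm achieves error $K/\sqrt d$. Put
$$L=d^2/s,\quad T=2p,\quad r=\lceil dL^{-1/8}\rceil,\quad h=\lfloor r/(50T)\rfloor,\quad b=\lfloor\log_5L^{1/16}\rfloor.$$
Since $(Cp)^C\le L\le d^2$, Lemma 1 applies with $N=2r+h\le d$ and $\sigma=Ts$.

The first party splits $V$ into at most $2r/b$ orthogonal blocks of dimension at most $b$. She takes a $1/2$-net of the unit sphere of each block. The union $\mathcal N_V$ of these nets has at most $r5^b\le(d-1)/2$ elements, and
$$\|P_Vz\|^2\le\frac{8r}{b}\max_{v\in\mathcal N_V}\langle v,z\rangle^2\qquad\text{for all }z.\tag{1}$$
The second party constructs $\mathcal N_U$ in the same way.

Let $W$ be a shared $N\times d$ standard Gaussian matrix. The parties run the algorithm on the vectors $W^\top v/\|W^\top v\|$, for $v\in\mathcal N_V\cup\mathcal N_U$, padded by repetitions. Given its output $w$, they set $z=Ww$.

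With high probability $\|W\|\le3\sqrt d$, and then success gives $|\langle v,z\rangle|\le3K$ on both nets. By (1),
$$\|P_Vz\|^2+\|P_Uz\|^2\le144K^2r/b.$$

Given $V$, $U$ and the seed, the vector $w$ depends on $W$ only through $P_{V+U}W$. Hence $P_{(V+U)^\perp}z$ is a standard Gaussian in at least $h$ dimensions, and $\|z\|^2\ge h/2$ with high probability. Applying Lemma 1 to $z/\|z\|$ gives
$$\frac1{16T^2}\le\frac{288K^2r}{bh}.$$
Thus $K^2\ge cb/T^3$, as required. ∎

*Proof of Theorem 1(b).* If $s\le d^{3/2}$, output a random unit vector. Otherwise, let $k=\lfloor cs/(d\log d)\rfloor$ and draw a $d\times k$ standard Gaussian matrix $\Gamma$. With high probability, $\|\Gamma^\top\theta_i\|\le2\sqrt k$ for all $i$, and $\|\Gamma v\|\ge\sqrt d\,\|v\|/2$ for all $v$.

Store each $\Gamma^\top\theta_i$ to entrywise precision $1/d$. Partial coloring (Lemma 6) gives $v\in[-1,1]^k$ with $\|v\|^2\ge k/2$ and
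$$|\langle\Gamma^\top\theta_i,v\rangle|\le C\sqrt{k\log(ed/k)}\qquad\text{for all }i.$$
Output $\Gamma v/\|\Gamma v\|$. The assumption on $s$ gives $\log(ed/k)=O(\log(d^2/s))$. ∎

**Remark 1.** The hard streams have rank at most $2r$. When $s=o(d^2)$, their exact null space therefore has dimension $(1-o(1))d$.

### 3.2 Discrepancy (DISC)

**Theorem 2.** *For every $s$, the smallest discrepancy achieved by a one-pass algorithm with memory $s$ is $\Theta(\sqrt{d\log(2+d^2/s)})$.*

The previous construction does not produce sets, so we need a different one. Let $m=\lfloor d/6\rfloor$. Draw independent uniform matrices $H,A\in\{\pm1\}^{m\times d}$, and obtain $B$ by flipping each entry of $A$ independently with probability $1/4$.

In the next two lemmas, $1\le K\le c\sqrt{\log d}$ and $\sigma\ge d$. We say that $x$ *balances* a matrix $G$ if $\|Gx\|_\infty\le K\sqrt d$. The proofs are in Appendix B.2.

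**Lemma 2.** *Let $\mathcal H\subseteq\{\pm1\}^{m\times d}$ have density at least $e^{-\sigma}$. Let $\mathcal X$ be the set of colorings that balance at least a $0.6$ fraction of $\mathcal H$. There is a list of at most $\exp(e^{C_1K^2}\sigma/d)$ colorings such that each $x\in\mathcal X$ has $\langle x,x_0\rangle\ge d/2$ for some $x_0$ in the list.*

**Lemma 3.** *Fix a coloring $x_0$ and let $\sigma\le d^2e^{-C_2K^2}$. Suppose that a coloring $x$ is computed from $B$ and a $\sigma$-bit function of $A$. The probability that $\langle x,x_0\rangle\ge d/2$ and $x$ balances both $A$ and $B$ is at most $\exp(-de^{-C_2K^2})$.*

*Proof of Theorem 2, lower bound.* Stream the rows of $H$, then $A$, then $B$. Encode each row by two sets, its positive and its negative coordinates, and pad with empty sets. A coloring of discrepancy at most $K\sqrt d/2$ balances all three matrices. Suppose that an algorithm achieves this, and fix a seed for which it succeeds with probability at least $2/3$ on this distribution.

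Put $\sigma=s+d$. Let $v$ be the state after $H$, and let $\mathcal H_v$ be the set of matrices leading to it. Let $\mathcal X_v$ be the corresponding set in Lemma 2. With probability at least $0.99$, the set $\mathcal H_v$ has density at least $e^{-\sigma}$.

Given $v$, the output $x$ is independent of $H$. So the probability that $x$ balances $H$ and lies outside $\mathcal X_v$ is at most $0.6$. Consequently, with probability at least $0.05$, the algorithm succeeds, $\mathcal H_v$ has the stated density, and $x\in\mathcal X_v$.

Condition on $v$ and apply Lemma 3 to each member of the list, using the state after $A$ as the function of $A$. Either $\sigma>d^2e^{-C_2K^2}$, or
$$0.05\le\exp\big(e^{C_1K^2}\sigma/d-de^{-C_2K^2}\big).$$
Since $K\le c\sqrt{\log d}$, both cases give $s\ge d^2e^{-CK^2}$.

Taking $K$ to be a small multiple of $\sqrt{\log(d^2/s)}$ proves the bound when $d^2/s$ exceeds a large constant. In the remaining range, it follows from the existence of set systems with discrepancy $\Omega(\sqrt d)$. ∎

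*Proof of Theorem 2, upper bound.* If $s\ge d^2$, store the input. If $s\le d^{7/4}$, color randomly. Otherwise, let $g=\lceil C(d^2/s)^2\rceil$ and split $[d]$ into $k=\lceil d/g\rceil$ groups of size at most $g$.

Draw independent random signs $\xi_l$. Store $Y_{ij}$, the sum of $\xi_l$ over the elements of $S_i$ in group $j$. This takes $dk\lceil\log_2(2g+1)\rceil\le s$ bits.

The entries in each row of $Y$ are independent and satisfy $\mathbb Ee^{Y_{ij}^2/(4g)}\le\sqrt2$. By a union bound, with high probability every $i$ and every $J\subseteq[k]$ of size $t\ge1$ satisfy
$$\sum_{j\in J}Y_{ij}^2\le Cg\big(t\log(ek/t)+\log d\big).$$

Starting from zero, apply Lemma 6 repeatedly to the columns not yet colored. Their number falls at most once in each interval $(k2^{-l-1},k2^{-l}]$. We obtain $v\in\{\pm1\}^k$ with
$$\|Yv\|_\infty\le C\sum_{l\ge0}(l+2)\sqrt{gk2^{-l}\log(ed/k)}+C\sqrt g\log^2d=O(\sqrt{d\log g}).$$
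Give element $l$ of group $j$ the color $\xi_lv_j$. ∎

### 3.3 Polylogarithmically many passes

**Theorem 3.** *With $O(\log^{15}d)$ passes and $O(d\log d)$ bits, one can achieve error $O(1/\sqrt d)$ for UNV and discrepancy $O(\sqrt d)$ for DISC.*

The main ingredient is a substitute for the projection onto the null space. Its cost depends on neither the spectrum of the input nor its order.

**Lemma 4.** *Let $a_1,\dots,a_m\in\mathbb R^n$ be a stream of vectors of norm at most $1$, where $m,n\le d$. Let $\mu$ be a probability vector and let $1/d\le\varepsilon\le1$. There is a matrix $M$ with $\|M\|\le1$ that fixes every vector orthogonal to all the $a_i$ and satisfies*
$$\sum_i\mu_i\|M^\top a_i\|^2\le\varepsilon^2.$$
*Given $z$ and $\mu$, the vector $Mz$ can be computed in $O(\varepsilon^{-4}\log^8d)$ passes while storing $O(d)$ numbers.*

Appendix B.3 proves both statements and accounts for finite precision.

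## 4 Proof summary

**Proof sketch of Lemma 1.** We make the parties reveal their subspaces along a few additional directions. Afterwards, each input behaves like a fresh random subspace on the directions that the other party introduces next. The output then splits along a chain of $T$ orthogonal spaces, and pays for the end of the chain. The revealing step adapts density restoration [Göös et al., 2017]. The chain argument is familiar from optimization [e.g., Arjevani and Shamir, 2015].

**Proof sketch of Lemma 2.** Suppose that $\mathcal X$ contains many distant colorings. Then some distribution on their differences has a second moment matrix of small norm. Concentration shows that very few matrices $H$ are balanced by a constant fraction of these differences. Sherstov [2012] uses Talagrand's inequality in a similar way for gap Hamming distance.

**Proof sketch of Lemma 3.** Some rows of $B$ are outliers in the direction $x_0$, with signs that $A$ does not reveal. Repairing them without harming $A$ requires knowledge of the part of $A$ that $B$ does not predict. A short message supplies this knowledge for very few sign patterns. We describe what a message reveals by an exponential tilt, in the spirit of Eldan [2020].

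**Proof sketch of Theorem 3.** We run the regularized Kaczmarz method of Herman et al. [1980]. As in Oswald and Zhou [2015], its convergence is governed by the triangular part of a Gram matrix. Bounding this part in nuclear norm shows that only a few directions converge slowly. We then lower the weight on the constraints in stages. Each stage repairs the previous stage's error and leaves half as many slow directions. The resulting map drives the walk of Lovett and Meka [2015], with exponential weights as in Levy et al. [2017].

## A Auxiliary mathematical results

Besides the Chernoff, Hoeffding and Bernstein inequalities and standard Gaussian matrix estimates, we use the following facts. See Vershynin [2018] for (i)–(v). Item (vi) is the usual binomial estimate.

**Lemma 5.**

(i) *The unit sphere of $\mathbb R^k$ has a $\rho$-net of size at most $(1+2/\rho)^k$. For symmetric $G$, every $1/4$-net contains a point $u$ with $|\langle u,Gu\rangle|\ge\|G\|/2$.*

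(ii) *If $F$ is a uniform $j$-dimensional subspace of $\mathbb R^n$ and $u$ is a unit vector, then $\Pr[\,|\|P_Fu\|^2-j/n|\ge t\,]\le2e^{-ct^2n}$.*

(iii) *(Talagrand.) If $f$ is convex and $\Lambda$-Lipschitz and $\xi$ is a uniform sign vector, then $\Pr[|f(\xi)-\mathbb Ef|\ge t]\le2e^{-ct^2/\Lambda^2}$.*

(iv) *(Sudakov.) If the points of a finite set $\mathcal N$ are pairwise at distance at least $\rho$, and $g$ is standard Gaussian, then $\mathbb E\max_{x\in\mathcal N}\langle g,x\rangle\ge c\rho\sqrt{\log|\mathcal N|}$.*

(v) *An $r\times d$ matrix, $r\le d$, with independent centered entries in $[-2,2]$ has norm at most $C\sqrt d$, except with probability $e^{-d}$.*

(vi) *For $1\le t\le c\sqrt n$, a sum of $n$ independent uniform signs is at least $t\sqrt n$ with probability at least $e^{-Ct^2}$.*

The next statement is the partial coloring lemma of Lovett and Meka [2015], with equal thresholds and its tolerance sent to zero.

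**Lemma 6.** *Let $y_1,\dots,y_m\in\mathbb R^k$ with $m,k\le d$, and let $x^0\in[-1,1]^k$. There is $x\in[-1,1]^k$ with at least $k/2$ coordinates in $\{\pm1\}$ such that $|\langle y_i,x-x^0\rangle|\le C\sqrt{\log(ed/k)}\,\|y_i\|$ for all $i$.*

**Lemma 7.** *Let $Z$ be a finitely supported random vector with $\mathbb Ee^{\langle Z,u\rangle}\le e^{\|u\|^2/2}$ for all $u$. Suppose that $\Pr[Z\in\mathcal Z]\ge e^{-\sigma}$. Then there is a distribution $\nu$ on $\mathcal Z$, with mean $\bar Z$, such that*
$$\|\bar Z\|^2\le8\sigma\qquad\text{and}\qquad\mathbb E_\nu e^{\langle Z-\bar Z,u\rangle}\le e^{\|u\|^2}\quad\text{for all }u.$$

*Proof.* Let $\phi(u)=\log\mathbb E[\mathbf 1_{\mathcal Z}e^{\langle Z,u\rangle}]-\|u\|^2$. We have $\phi(u)\le-\|u\|^2/2$ and $\phi(0)\ge-\sigma$. So $\phi$ has a maximizer $u_*$, and $\|u_*\|^2\le2\sigma$.

Let $\nu$ have density proportional to $\mathbf 1_{\mathcal Z}e^{\langle Z,u_*\rangle}$. The equation $\nabla\phi(u_*)=0$ gives $\bar Z=2u_*$. The inequality $\phi(u_*+u)\le\phi(u_*)$ is then the second claim. ∎

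## B Proofs

### B.1 The subspace game (Lemma 1)

Fix the shared randomness. Represent the inputs by the reflections $I-2P_V$ and $I-2P_U$. Let $R_t$ be the reflection of the speaker in round $t$, extended so that $R_{t+2}=R_t$. Put
$$\delta=\frac1{2T},\qquad q=\lfloor c_1N/T^2\rfloor,\qquad k=2q+2,$$
where $c_1$ is sufficiently small.

**An extended protocol.** Each party keeps a public *exposed subspace*, initially zero. To expose a public vector, she takes its component $u$ orthogonal to this subspace, announces $R_tu$, and adds $u$ and $R_tu$ to the subspace. The subspace remains invariant under her reflection.

Let $S_t$ be the speaker's exposed subspace at the end of round $t$, with $S_{-1}=S_0=\{0\}$. Let $E_t=S_t\cap S_{t-1}^\perp$. In round $t$, the speaker proceeds as follows.

1. She sends her original message and exposes a basis of $E_{t-1}$. If $t=T$, she also exposes $x$.
2. She looks for a subspace $E$ of dimension at most $k$, orthogonal to her exposed subspace, with
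$$\Pr\big[\|P_ER_tP_E\|>\delta\ \big|\ \text{public history}\big]>\frac1{100T}.\tag{2}$$
If there is none, the round ends.
3. Otherwise she *tests* such an $E$, chosen from the public history alone, by announcing whether $\|P_ER_tP_E\|>\delta$. If so, the test is a *hit*. She then names a point $u$ of a public $1/4$-net of the unit sphere of $E$ with $|\langle u,R_tu\rangle|>\delta/2$, and exposes it. In either case she returns to step 2.

Condition (2) is open in $E$, so the choice can be made measurably from a countable dense family. Abort the protocol at the $q$-th hit or the $1000Tq$-th test overall.

Step 1 ensures that $S_{t-1}\subseteq S_t$. Exposing $E_{t-1}$ adds at most $\dim E_{t-1}$ dimensions beyond $S_{t-1}$, and each other exposure adds at most two. Hence $\dim E_t\le k$ and $\dim S_t\le Tk\le N/(100T)$.

**Aborting is unlikely.** Each test hits with conditional probability above $1/(100T)$. Thus the probability of making $1000Tq$ tests with fewer than $q$ hits is at most $0.01$.

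To bound the probability of $q$ hits, fix a string specifying the original messages, the test outcomes and the net indices. There are at most $2^\sigma2^{1000Tq}9^{kq}$ strings. Run the protocol with these announcements read from the string, making arbitrary legal choices on inconsistent histories. This run accesses the inputs only through exposures.

A rotation that fixes a party's exposed subspace $S$ pointwise preserves all her previous answers. So, conditionally on the history of this run, her reflection on $S^\perp$ is uniform among reflections with a given trace. That trace has absolute value at most $h+\dim S$. For a unit vector $u\perp S$, the conditional mean of $\langle u,R_tu\rangle$ is therefore at most $\delta/4$ in absolute value. By Lemma 5(ii), conditionally on the history,
$$\Pr[|\langle u,R_tu\rangle|>\delta/2]\le2e^{-c_0N/T^2},\tag{3}$$
where $c_0$ does not depend on $c_1$.

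A real execution with $q$ hits agrees with one of these runs, in which the event in (3) occurs at all $q$ named points. The probability of $q$ hits is thus at most
$$2^\sigma\big(2^{1000T}\,9^k\cdot2e^{-c_0N/T^2}\big)^q\le2^\sigma e^{-c_0Nq/(2T^2)}\le0.01.$$

**New directions are fresh.** Given the public history, the two inputs are independent. Given the history through round $t-1$, the space $E_t$ depends only on $R_t$. Moreover, round $t-1$ ended with no subspace satisfying (2) for the other reflection, $R_{t-1}=R_{t+1}$. For $t=1$, the same property follows from (3) and a net. A union bound shows that, with probability at least $0.97$, there is no abort and
$$\|P_{E_t}R_{t+1}P_{E_t}\|\le\delta\qquad(1\le t\le T).\tag{4}$$

**The chain.** Assume (4). Define $S_{T+1}=S_T+R_{T+1}S_T$ and $E_{T+1}=S_{T+1}\cap S_T^\perp$. Write
$$x_t=P_{E_t}x,\qquad\epsilon_t=\|P_{E_t}(x-R_{t+1}x)\|.$$
Then $x_{T+1}=0$ and $\sum_{t\le T}\epsilon_t^2\le4(\|P_Vx\|^2+\|P_Ux\|^2)$.

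Both $S_{t-1}$ and $S_{t+1}$ are invariant under $R_{t+1}$, and hence so is $E_t\oplus E_{t+1}$. By (4),
$$\|x_t\|\epsilon_t\ge\langle x_t,x-R_{t+1}x\rangle\ge(1-\delta)\|x_t\|^2-\|x_t\|\|x_{t+1}\|.$$
So $(1-\delta)\|x_t\|\le\|x_{t+1}\|+\epsilon_t$. Since $(1-\delta)^{-T}\le2$, backward induction gives $\|x_t\|\le2\sum_{j\le T}\epsilon_j$. Therefore
$$1=\sum_{t\le T}\|x_t\|^2\le4T^2\sum_{j\le T}\epsilon_j^2\le16T^2\big(\|P_Vx\|^2+\|P_Ux\|^2\big).\qquad∎$$

### B.2 Discrepancy (Lemmas 2 and 3)

*Proof of Lemma 2.* Take as the list a maximal set $\mathcal N\subseteq\mathcal X$ with pairwise inner products below $d/2$. It remains to bound its size, and we may assume $|\mathcal N|\ge2$.

Let $\mathcal Y=\{(x-x')/2: x,x'\in\mathcal N,\ x\ne x'\}$. Each $y\in\mathcal Y$ has entries in $\{0,\pm1\}$, more than $d/4$ of them nonzero. It balances at least a $0.2$ fraction of $\mathcal H$.

Choose a distribution $\nu$ on $\mathcal Y$ that minimizes
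$$\lambda=\|\mathbb E_\nu yy^\top\|/d.$$
Taking traces gives $\lambda\ge1/(4d)$. By the minimax theorem, there is a positive semidefinite $G$ of trace one with $y^\top Gy\ge\lambda d$ for all $y\in\mathcal Y$. Sudakov's inequality for $G^{1/2}\mathcal N$ gives
$$c\sqrt{\lambda d\log|\mathcal N|}\le\sqrt d\;\mathbb E\|G^{1/2}g\|\le\sqrt d.$$
Thus $\log|\mathcal N|\le C/\lambda$.

To bound $\lambda$ from below, write $h_i$ for the rows of $H$ and define
$$F_y(H)=\frac1m\sum_{i=1}^m\Big(\frac{|\langle h_i,y\rangle|}{\sqrt d}-K\Big)_+.$$
For uniform $H$, this has variance at most $1/m$. By Lemma 5(vi), its mean $\pi_y$ is at least $e^{-CK^2}$. It is convex in $H$, and
$$\mathbb E_\nu|F_y(H)-F_y(H')|\le\frac{\mathbb E_\nu\|(H-H')y\|}{\sqrt{md}}\le\sqrt{\lambda/m}\,\|H-H'\|_F.$$
Consequently,
$$\Phi(H):=\mathbb E_\nu(\pi_y-F_y(H))_+=\mathbb E_\nu(F_y(H)-\pi_y)_+-\mathbb E_\nu(F_y(H)-\pi_y)$$
is a difference of two convex $\sqrt{\lambda/m}$-Lipschitz functions. Also $\mathbb E\Phi\le1/\sqrt m$.

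Applying Talagrand's inequality to both functions and integrating the tails gives
$$\mathbb E[\Phi\mid H\in\mathcal H]\le1/\sqrt m+C\sqrt{\lambda\sigma/m}\le C'\sqrt{\lambda\sigma/m},$$
where we used $\lambda\sigma\ge1/4$. On the other hand, $F_y(H)=0$ whenever $y$ balances $H$, so the left side is at least $0.2e^{-CK^2}$. Hence $1/\lambda\le e^{C''K^2}\sigma/d$, which proves the lemma. ∎

*Proof of Lemma 3.* By changing column signs, assume that $x_0=\mathbf 1$. Call the event in the lemma *success*.

**Finding outliers in the distribution.** Let $P$ be the law of a pair of corresponding rows of $A$ and $B$. Put $\tau=20K/\sqrt d$, and define another law $Q$ as follows. Draw $(a,b^0)\sim P$ and an independent uniform sign $\beta$. Obtain $b$ by overwriting each entry of $b^0$ with $\beta$, independently with probability $\tau$. Output $(a,b)$.

For each value of $\beta$, the likelihood ratio with respect to $P$ is $\prod_j(1+\tau\zeta_j)$, where
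$$\zeta_j=\frac{\mathbf 1[b_j=\beta]}{P(b_j\mid a_j)}-1.$$
Under $P$, these variables are independent, centered, and lie in $[-1,3]$. By convexity, $\Lambda=dQ/dP$ satisfies $\mathbb E_P\Lambda^3\le(1+C\tau^2)^d\le e^{C'K^2}$.

Let $\alpha=e^{-C_3K^2}$, with $C_3$ sufficiently large. By the range of $K$, we may assume $\alpha\ge d^{-1/10}$. Markov's inequality gives
$$\gamma:=Q(\Lambda>1/\alpha)\le\alpha^2\,\mathbb E_P\Lambda^3\le\alpha^{3/2}.$$

On $\{\Lambda\le1/\alpha\}$ we have $P\ge\alpha Q$. So $P$ is a mixture in which $Q(\cdot\mid\Lambda\le1/\alpha)$ has weight $\alpha(1-\gamma)$. Mark the rows drawn from this component. Their number $r$ is at least $\alpha m/4$, except with probability $e^{-c\alpha d}$.

Condition on a marked set of such a size and on all unmarked rows. The law of the marked rows is at most $(1-\gamma)^{-r}Q^{\otimes r}$. We will show that
$$Q^{\otimes r}(\text{success})\le6e^{-cr^2/d},\tag{5}$$
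with $c$ independent of $C_3$. Since $(1-\gamma)^{-r}\le e^{2\alpha^{3/2}r}$ and $r/d\ge\alpha/28$, the original success probability is then at most
$$e^{-c\alpha d}+6e^{-c'\alpha^2d}\le e^{-\alpha^3d}.$$
This proves the lemma with $C_2=3C_3$. For this choice, $\sigma\le\alpha^3d^2\le r^2/256$.

**What success implies.** From now on, $A,B^0,B$ contain only the $r$ marked rows, drawn as in the definition of $Q$. Let $\beta\in\{\pm1\}^r$ collect their signs.

The variables $\beta_i(B_{ij}-B^0_{ij})$ are independent, take values in $\{0,2\}$, and have mean $\tau$. Apply Bernstein's inequality and a union bound over colorings. Except with probability $2^de^{-c\tau rd}\le e^{-d}$, every coloring with $\langle x,\mathbf 1\rangle\ge d/2$ satisfies
$$\beta^\top(B-B^0)x\ge\tau rd/4=5Kr\sqrt d.$$
Put $Z=A-B^0/2$. Outside this exceptional event, success implies
$$\beta^\top Zx=\beta^\top Ax-\tfrac12\beta^\top Bx+\tfrac12\beta^\top(B-B^0)x\ge r\sqrt d.\tag{6}$$

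**A short message rarely achieves (6).** Condition on $B^0$. The entries of $Z$ are now independent and centered, each in an interval of length two. Thus $Z$ satisfies the hypothesis of Lemma 7, with the Frobenius inner product.

The message is a function of $Z$. For a fixed message $v$, the output $x_v$ depends only on $\beta$ and the overwritten positions, which are independent of $Z$. Define
$$\mathcal Z_v=\Big\{Z:\ \|Z\|\le C\sqrt d,\quad\Pr\big[\beta^\top Zx_v\ge r\sqrt d\ \big|\ Z\big]>3e^{-cr^2/d}\Big\}.$$

We claim that $\Pr[\mathcal Z_v]<e^{-2\sigma}$. Otherwise, Lemma 7 gives a distribution $\nu$ on $\mathcal Z_v$ whose mean has $\|\bar Z\|_F\le4\sqrt\sigma\le r/4$. By convexity, $\|\bar Z\|\le C\sqrt d$.

Draw $Z\sim\nu$ independently of $(\beta,x_v)$. Since $\|\beta x_v^\top\|_F^2=rd$, Lemma 7 gives
$$\Pr\big[\beta^\top(Z-\bar Z)x_v\ge r\sqrt d/2\big]\le e^{-r/16}.$$
Also $\beta^\top\bar Zx_v\le\sqrt d\,\|\bar Z^\top\beta\|$. The function $\beta\mapsto\|\bar Z^\top\beta\|$ is convex and $C\sqrt d$-Lipschitz, with mean at most $r/4$. It is therefore at least $r/2$ with probability at most $2e^{-cr^2/d}$. For small $c$, the two probabilities sum to at most $3e^{-cr^2/d}$. This contradicts the definition of $\mathcal Z_v$ and proves the claim.

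Summing over messages and using Lemma 5(v), the probability of success is at most $3e^{-cr^2/d}+2^\sigma e^{-2\sigma}+2e^{-d}$. This gives (5). ∎

### B.3 The multi-pass algorithm (Lemma 4 and Theorem 3)

*Proof of Lemma 4.* Let $A$ have rows $\sqrt{\mu_i}\,a_i$, and put $\Sigma=A^\top A$. Then $\operatorname{tr}\Sigma\le1$, and the goal is $\|\Sigma^{1/2}M\|_F\le\varepsilon$. Let $J=\lceil\log_2d\rceil+1$.

Let $D$ be the lower triangular part of $AA^\top$, including the diagonal. Split its off-diagonal part dyadically into blocks $A_IA_{I'}^\top$, where $I,I'$ are sibling intervals of rows. Such a block has nuclear norm at most $(\|A_I\|_F^2+\|A_{I'}\|_F^2)/2$. Each dyadic level therefore contributes at most $1/2$, and the diagonal contributes at most $1$. Hence the singular values of $D$, in decreasing order, satisfy
$$s_k(D)\le J/k.\tag{7}$$

**One stage.** Fix $\omega>0$ and an integer $k\ge1$. Define
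$$b_i=(\sqrt{\omega\mu_i}\,a_i,\ e_i)\in\mathbb R^{n+m},$$
and let $B$ have these rows. One pass projects a stored vector successively onto $b_1^\perp,\dots,b_m^\perp$. Call the resulting contraction $\Theta$. It is the identity on $\ker B$. Let $\Theta_0$ be its restriction to the invariant subspace $(\ker B)^\perp$.

For $z\in(\ker B)^\perp$, write the iterates as $z_0=z$ and $z_i=z_{i-1}-\rho_ib_i$. The vector $\rho$ depends linearly on $z$. The equations $\langle b_i,z_i\rangle=0$ say that
$$Bz=(I+\omega D)\rho.$$
Since $BB^\top\succeq I$, we also have
$$\|Bz\|\ge\|z\|,\qquad\|z\|^2-\|\Theta z\|^2=\sum_i\rho_i^2\|b_i\|^2\ge\|\rho\|^2.$$

Put $\kappa=1+\omega J/k$. If $\rho$ is orthogonal to the top $k-1$ right singular vectors of $D$, then (7) gives $\|z\|\le\kappa\|\rho\|$. So all but at most $k-1$ singular values of $\Theta_0$ are at most $\sqrt{1-\kappa^{-2}}$. By Hölder's inequality for Schatten norms, $t=\lceil\kappa^2\log(4d/\varepsilon^2)\rceil$ passes give
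$$\|\Theta^t-P_{\ker B}\|_F^2=\|\Theta_0^t\|_F^2\le\sum_is_i(\Theta_0)^{2t}\le k-1+\varepsilon^2/4.$$

Let $Q$ be the top left $n\times n$ block of $\Theta^t$. It is a contraction and fixes every vector orthogonal to all the $a_i$. The corresponding block of $P_{\ker B}$ is
$$I-\omega A^\top(I+\omega AA^\top)^{-1}A=(I+\omega\Sigma)^{-1}.$$
Therefore
$$Q=(I+\omega\Sigma)^{-1}+F,\qquad\|F\|_F^2\le k-1+\varepsilon^2/4.\tag{8}$$

**All stages.** Let $k_j=2^{J-j}$ for $0\le j\le J$. For $j=1,\dots,J$, obtain $Q_j$ and $F_j$ from (8) with $k=k_j$ and $\omega=\omega_j=k_{j-1}J^2/\varepsilon^2$. In every stage $\kappa=O(J^3/\varepsilon^2)$, so the total number of passes is $O(\varepsilon^{-4}\log^8d)$.

Put $M_j=Q_j\cdots Q_1$ and $M_0=I$. Write $M_j=X_j+Y_j$, where $X_0=0$, $Y_0=I$, and
$$X_j=(I+\omega_j\Sigma)^{-1}M_{j-1},\qquad Y_j=F_jM_{j-1}.$$
Each $M_j$ is a contraction, so $\|Y_j\|_F^2\le k_j$ for all $j$, and $\|Y_J\|_F\le\varepsilon/2$.

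The contraction $(I+\omega\Sigma)^{-1}$ commutes with $\Sigma^{1/2}$, and their product has norm at most $1/(2\sqrt\omega)$. Hence
$$\|\Sigma^{1/2}X_j\|_F\le\|\Sigma^{1/2}X_{j-1}\|_F+\frac{\|Y_{j-1}\|_F}{2\sqrt{\omega_j}}\le\|\Sigma^{1/2}X_{j-1}\|_F+\frac\varepsilon{2J}.$$
Thus $M=M_J$ satisfies $\|\Sigma^{1/2}M\|_F\le\varepsilon/2+\|Y_J\|_F\le\varepsilon$. ∎

We next turn this map into a streaming partial coloring procedure. Put $\ell=\log d$.

**Lemma 8.** *Let $a_1,\dots,a_m\in\mathbb R^n$ be as in Lemma 4, and let $x^0\in[-1,1]^n$. Using $O(\ell^{14})$ passes and $O(d\ell)$ bits, one finds with probability at least $1/2$ a vector $x$ such that:*

- *$\|x\|_\infty\le1+1/\ell$, and at least $n/2$ coordinates have $|x_j|\ge1$;*
- *$|\langle a_i,x-x^0\rangle|\le C\sqrt{\log(ed/n)}$ for all $i$.*

*Proof.* Let $\eta=\ell^{-2}$ and $K=C\sqrt{\log(ed/n)}$. Start at $x=x^0$ and take $\lceil20/\eta^2\rceil$ steps of the following walk.

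Coordinate $j$ is *frozen* once $|x_j|\ge1$. Row $i$ is *active* from the first time that $|\langle a_i,x-x^0\rangle|\ge K$. Let $u_i$ be the change in $\langle a_i,x\rangle$ since activation, and zero before it.

At each step, apply Lemma 4 to the active rows restricted to the unfrozen coordinates, with $\mu_i\propto\cosh(\ell u_i)$ and $\varepsilon^2=1/\ell$. If no row is active, take $M=I$. Add $\eta Mg$ to the unfrozen coordinates, where $g$ is a fresh standard Gaussian. There are $O(\ell^4)$ steps, each taking $O(\ell^{10})$ passes.

**The rows.** Every increment of a coordinate or of a row value is conditionally a centered Gaussian of variance at most $\eta^2$. With probability at least $1-1/d$, all increments have magnitude at most $1/(2\ell)$. This gives the bound on $\|x\|_\infty$.

Let $\Phi=\sum_i\cosh(\ell u_i)$. In one step, the conditional expectation of an active term is multiplied by
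$$\exp\big(\ell^2\eta^2\|M^\top a_i\|^2/2\big)\le1+\ell^2\eta^2\|M^\top a_i\|^2,$$
where $a_i$ denotes the restricted row. By Lemma 4, the expectation of $\Phi$ grows by a factor of at most $1+\ell\eta^2$. At the end, $\mathbb E\Phi\le de^{21\ell}=d^{22}$. So all $|u_i|\le24$ with probability at least $1-1/d$. On these two events, $|\langle a_i,x-x^0\rangle|\le K+25$ for all $i$.

**The coordinates.** By the exponential maximal inequality, a given row ever becomes active with probability at most $2e^{-K^2/42}\le n/(10d)$. The expected final number of active rows is thus at most $n/10$.

Since $M$ fixes the common null space of the restricted active rows, $\|M\|_F^2$ is at least the number of unfrozen coordinates minus the number of active rows. Let $f$ be the final number of unfrozen coordinates. Orthogonality of martingale increments gives
$$\mathbb E\|x\|^2\ge20\,(\mathbb Ef-n/10).$$
Each $|x_j|$ is at most $1$ plus the magnitude of its largest increment, so $\mathbb E\|x\|^2\le2n$. Hence $\mathbb Ef\le n/5$, and $f\le n/2$ with probability at least $3/5$.

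**Precision.** Store the walk, the $u_i$ and the Kaczmarz iterate as multiples of $d^{-20}$. They are polynomially bounded except with negligible probability, so each number takes $O(\ell)$ bits. Lemma 4 applies at most $d^2$ contractions in succession. The computed $Mg$ therefore has error at most $d^{-10}$.

Let the stored values determine the frozen coordinates, the active rows and the weights, and hence each $M$. Apply the analysis above to the exact martingale $x^0+\eta\sum Mg$, which stays within $d^{-9}$ of the stored walk. The thresholds move by $O(d^{-9})$, and the weights change by a factor $1+o(1)$. All the estimates have room for these changes. ∎

*Proof of Theorem 3.* The conclusion of Lemma 8 can be checked in one pass, so we may repeat the procedure when it fails.

For UNV, apply it with $n=d$, $a_i=\theta_i$ and $x^0=0$. Then $\|x\|\ge\sqrt{d/2}$, and $x/\|x\|$ has error $O(1/\sqrt d)$.

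For DISC, start from zero and work in phases. In each phase, apply Lemma 8 to the $n$ coordinates with $|x_j|<1$, using the restricted incidence vectors divided by $\sqrt n$. Each phase at least halves $n$, so after $O(\log\ell)$ phases we have $n\le d/\ell$. Allowing $O(\log\ell)$ attempts per phase gives failure probability $o(1)$ and $O(\ell^{15})$ passes in total. Summed over the phases, each set accumulates imbalance at most
$$\sum C\sqrt{n\log(ed/n)}=O(\sqrt d).$$

Finally, divide $x$ by $1+1/\ell$ and round its coordinates independently to signs with the same means. The variances sum to at most $3d/\ell$. By Bernstein's inequality and a union bound, with high probability this changes every set sum by $O(\sqrt d)$. ∎
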